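# On Bayesian Adaptation and the Jeffreys Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior on a finite list of log spline models, one for each smoothness level $1,\ldots,\alpha_m$, can adapt to the smoothness of a positive density. We ask whether the same posterior can estimate the distribution function at the rate $n^{-1/2}$. The answer depends on the shape of the priors on the spline coefficients, which we take to be log-Lipschitz on a fixed block. If they differ from the Jeffreys prior at exponential order in the dimension, as uniform and product priors do, then all model weights that adapt lose a power of $n$ at some density, along a subsequence. If the models are nested or the spline order is large, then this power is exact. Under the same condition the Jeffreys prior with explicit weights gives both the minimax rate for the density, without a logarithmic factor, and the rate $n^{-1/2}$ for the distribution function.

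**Key words:** Posterior distribution, adaptation, Jeffreys prior, plug-in property, lower bound, splines, model selection.

**Mathematics Subject Classifications (2020):** 62G07, 62G20, 62F15.

## 1. INTRODUCTION AND RESULTS

Let $X_1,\ldots,X_n$ be a sample from a density $p_0$ on $[0,1]$. A posterior distribution is *adaptive* if it contracts at the minimax rate $\epsilon_{n,\beta}=n^{-\beta/(2\beta+1)}$ whenever $p_0$ has $\beta$ derivatives, although the prior does not use $\beta$. The same posterior also makes a statement about the distribution function $F_0$, which the empirical distribution function $\mathbb F_n$ estimates at the rate $n^{-1/2}$. Attaining both rates at once is the *plug-in property* of Bickel and Ritov (2003). We study whether Bayesian model selection can have this property.

The setting is that of Ghosal, Lember and van der Vaart (2003), abbreviated GLV. Fix integers $q\ge\alpha_m\ge2$ and a number $M>0$. Let $S_J$ be the space of splines of order $q$ on $[0,1]$ with simple knots at the multiples of $1/K$. Its dimension is $J=K+q-1$. With $B_J$ the vector of B-splines, put

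$$
p_{J,\theta}=\frac{e^{\theta^TB_J}}{\int_0^1e^{\theta^TB_J}},\qquad \theta\in\Theta_J=\{\theta\in[-M,M]^J:\theta^T1=0\}.
$$

The model with index $\alpha\in\{1,\ldots,\alpha_m\}$ has $K_{n,\alpha}$ cells and, unless stated otherwise, dimension

$$
J_{n,\alpha}\asymp n^{1/(2\alpha+1)}.\tag{1}
$$

The prior $\Pi_n$ selects $\alpha$ with probability $\lambda_{n,\alpha}>0$ and then draws $\theta$ from a Lebesgue density $\pi_J$ on $\Theta_J$, where $J=J_{n,\alpha}$.

Write $C^\beta$ for the $\beta$ times continuously differentiable functions. We call a density $p\in C^1$ *admissible* if $\|\log p\|_\infty<c_0M$, where $c_0>0$ depends only on $q$ and is fixed in Section 2. The posterior has *density rate* $r_n$ if it gives mass tending to one, in probability, to the $L_2$-ball of radius $Cr_n$ around $p_0$, for some $C$. It has *distribution rate* $z_n$ if the same holds for the sets $\{\|F-F_0\|_\infty\le C_nz_n\}$, for every $C_n\to\infty$. It *misses $F_0$ by $z_n$* if, for some $c>0$,

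$$
\liminf_{n\to\infty}\mathrm E_0\,\Pi_n\big(\|F-F_0\|_\infty\le cz_n\mid X_1,\ldots,X_n\big)=0.
$$

GLV use fixed weights and *flat* priors, meaning that $d^J\le\pi_J\le D^J$ for positive constants $d$ and $D$. They obtain the density rate $\sqrt{\log n}\,\epsilon_{n,\beta}$, and conjecture that removing the logarithm calls for weights that depend on $n$ or for nonuniform coefficient priors. Ghosal, Lember and van der Vaart (2008) remove it by special weights, and also by discrete priors; see further Huang (2004). In these results the shape of a flat prior plays no role.

For the distribution function the shape turns out to be decisive. We consider *regular* priors, for which there is a constant $L$ with

$$
|\log\pi_J(\theta)-\log\pi_J(\theta')|\le L\sqrt J\,\|\theta-\theta'\|,\qquad\theta,\theta'\in\Theta_J.
$$

Let $I_J(\theta)$ be the Fisher information, that is, the covariance of $B_J$ under $p_{J,\theta}$ as a quadratic form on $\{\theta^T1=0\}$. The log density of the prior relative to the Jeffreys measure is

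$$
W_J(\theta)=\log\pi_J(\theta)-\tfrac12\log\det I_J(\theta).
$$

Let $\theta_J(p)$ maximize $\int p\log p_{J,\theta}$ over $\Theta_J$, and write $W_J[p]=W_J(\theta_J(p))$. We call the priors

- *of Jeffreys type* if $W_J[p]-W_J(0)=O(\sqrt J)$, uniformly over admissible $p$ in bounded subsets of $C^1$;
- *tilted* if $\liminf_J\big(W_J[p']-W_J[p]\big)/J>0$ for some admissible $p$ and $p'$.

The Jeffreys prior $\pi_J\propto\sqrt{\det I_J}$ is regular and of Jeffreys type. Every product prior $\pi_J(\theta)\propto\prod_je^{\sigma(\theta_j)}$ on $\Theta_J$ with Lipschitz $\sigma$ is regular and tilted. This includes the uniform prior and truncated normal priors. The conjugate priors

$$
\pi_J(\theta)\propto\exp\Big(aJ\int_0^1\log p_{J,\theta}\Big),\qquad a\in\mathbb R,\tag{2}
$$

which are the spline analogues of the symmetric Dirichlet priors, are regular. They are of Jeffreys type for $a=1/2$ and tilted for all other $a$. These claims are proved in Lemma 7.

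Our lower bounds ask very little of the weights. We say that the posterior *improves on level $\beta$* if it has a density rate $o(\epsilon_{n,\beta})$ at every admissible $p_0\in C^\infty$. Our upper bounds use the weights

$$
\lambda_{n,\alpha}\propto\Big(\frac n{2\pi e}\Big)^{(J-1)/2}e^{-W_J(0)-t_{n,\alpha}},\qquad J=J_{n,\alpha},\tag{3}
$$

and require the models to be exactly or nearly nested:

**(N)** Either $q>\alpha_m$ and $K_{n,\alpha}$ divides $K_{n,\gamma}$ whenever $\gamma<\alpha$, or $q\ge2\alpha_m^2+2$.

The second alternative allows the dimensions $[n^{1/(2\alpha+1)}]$ of GLV. Finally, set

$$
\zeta_{n,\beta}=n^{-\frac12+\frac1{(2\beta+1)(2\beta+3)}}\asymp\sqrt{\frac{J_{n,\beta}}{nJ_{n,\beta+1}}}.
$$

**THEOREM 1.** *Let $\beta\in\{1,\ldots,\alpha_m-1\}$.*

*(i) If the priors are regular and tilted, then for any weights such that the posterior improves on level $\beta$ there is an admissible $p_0\in C^\beta$ at which it misses $F_0$ by $\zeta_{n,\beta}$.*

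*(ii) If the priors are flat and the weights are fixed, then there is an admissible $p_0\in C^\beta$ at which the posterior misses $F_0$ by $\sqrt{\log n}\,\zeta_{n,\beta}$.*

*(iii) Assume (N). For regular priors and the weights (3) with $t_{n,\alpha}=TJ_{n,\alpha}$ and $T$ large, the posterior has density rate $\epsilon_{n,\beta}$ and distribution rate $\zeta_{n,\beta}$ at every admissible $p_0\in C^\beta$. This also holds for $\beta=\alpha_m$.*

For instance, under (N) the best distribution rate over $C^1$ that is compatible with adaptation is exactly $n^{-13/30}$ for uniform priors. The loss disappears for the Jeffreys prior. We say that the *Bernstein–von Mises theorem holds* if the posterior law of $\sqrt n(F-\mathbb F_n)$ in $\ell^\infty[0,1]$ converges weakly, in probability, to that of $\mathbb B\circ F_0$, for $\mathbb B$ a Brownian bridge.

**THEOREM 2.** *Let $J_{n,\alpha}\asymp\omega_nn^{1/(2\alpha+1)}$, where $1\le\omega_n\le\log n$, and assume (N). Take regular priors of Jeffreys type and the weights (3) with $t_{n,\alpha}=n^{1/(2\alpha+3)}$. If $p_0\in C^\beta$ is admissible and $\beta\in\{1,\ldots,\alpha_m\}$, then the posterior has density rate $\sqrt{\omega_n}\,\epsilon_{n,\beta}$ and distribution rate $n^{-1/2}$. If $\omega_n\to\infty$, then the Bernstein–von Mises theorem holds.*

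Thus, under (1) and (N), *the prior (2) can be given weights that yield the plug-in property if and only if $a=1/2$.* By Theorem 1 neither of the two modifications suggested by GLV suffices on its own among regular priors: the weights must depend on $n$, and the coefficient priors cannot be uniform.

The reason is as follows. The log posterior odds of model $\beta$ against model $\beta+1$ equal the gain in fit, minus a threshold, plus noise of order $\sqrt{J_{n,\beta}}$. Adaptation needs a threshold at least of order $J_{n,\beta+1}$. A much larger threshold lets a narrow hump go unnoticed that moves $F_0$ by much more than $n^{-1/2}$. The threshold contains the term $-W_J[p_0]$, which for tilted priors varies with $p_0$ by a multiple of $J_{n,\beta}$. No choice of weights can cancel this variation.

Theorem 2 has two further limits. To state the second we allow any finite list $A$ of at least two positive integers, with largest element $\alpha_m$. We write $\alpha'$ for the successor of $\alpha$ in $A$, and put $\alpha_m'=\alpha_m+1$.

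**THEOREM 3.** *(i) Let $A=\{1,\ldots,\alpha_m\}$ and $q>\alpha_m$, assume (1), and take regular priors of Jeffreys type. If the weights give a density rate $o(\epsilon_{n,1})$ at every admissible density in $C^2$, then the Bernstein–von Mises theorem fails at some admissible $p_0$.*

*(ii) If $\alpha'\le2\alpha$ for all $\alpha\in A$, then Theorem 2 holds for the list $A$ and $\beta\in A$, with $t_{n,\alpha}=n^{1/(2\alpha'+1)}$.*

*(iii) Suppose that $\beta'>2\beta$ for some $\beta\in A$, and assume (1). For any regular priors and any weights such that the posterior improves on level $\beta$, there are $\kappa>0$ and an admissible $p_0\in C^\beta$ at which it misses $F_0$ by $n^{-1/2+\kappa}$.*

The closest earlier results are those of Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015). They show that standard priors on the dimension of a sieve can bias the posterior of a linear functional. Theorem 1(i) covers all weights, and Theorem 2 shows that the bias can be cured through the coefficient prior. Adaptation has been combined with Donsker-type limits by other devices: by Giné and Nickl (2009) for kernel estimators, and by Ray (2017) and Castillo and Mismer (2021) for spike and slab priors. That the Jeffreys prior equalizes the coding redundancy of a model of fixed dimension is due to Clarke and Barron (1994). For this prior the logarithm of (3) is their formula for the minimax redundancy, minus $t_{n,\alpha}$. In fixed dimension equalization affects a bounded term, whereas here it decides a polynomial rate.

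Our two classes of priors do not exhaust the regular ones, and we do not treat lists whose length grows with $n$. As in GLV, the rates are for a fixed $p_0$.

In the proofs $\|\cdot\|$ is the $L_2[0,1]$-norm or the Euclidean norm, $Pf=\int fp$, and $\mathbb P_n$ is the empirical measure. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $J$. All densities lie between two positive constants determined by $q$ and $M$. Hence the Kullback–Leibler divergence satisfies

$$
KL(p,\tilde p)\asymp\|p-\tilde p\|^2\asymp\|\log p-\log\tilde p\|^2.
$$

## 2. AUXILIARY LEMMAS

The first lemma collects standard facts, which are Lemmas 3–7 of GLV. Let $d_J(f)$ be the supremum distance from $f$ to $S_J$.

**LEMMA 4.** *We have $\|\theta\|_\infty\asymp\|\theta^TB_J\|_\infty$ and $\|\theta\|\asymp\sqrt J\|\theta^TB_J\|$. If $\theta^T1=0$, then $\|\theta\|_\infty\asymp\|\log p_{J,\theta}\|_\infty$. These constants depend only on $q$. On $\Theta_J$ we have $\|p_{J,\theta}-p_{J,\theta'}\|\asymp\|\theta-\theta'\|/\sqrt J$. If $f\in C^r$ and $1\le r\le q$, then $d_J(f)\lesssim J^{-r}\|f^{(r)}\|_\infty$. If $f$ is a log density, the same order of approximation is attained by some $\log p_{J,\theta}$.*

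We fix $c_0$ such that $\|\log p_{J,\theta}\|_\infty\le2c_0M$ and $\theta^T1=0$ imply $\|\theta\|_\infty\le M/2$. Since $C^{r+1}$ is dense in $C^r$, the lemma also gives $d_J(f)=o(J^{-r})$ for a fixed $f\in C^r$ with $r<q$. For a function $v\ge0$ let $G(v)=\int B_JB_J^Tv$.

**LEMMA 5.** *Let $p$ range over a set of admissible densities that is bounded in $C^1$, and let $p_*=p_{J,\theta_J(p)}$. For large $J$ we have $\|\theta_J(p)\|_\infty\le3M/4$, $P_*g=Pg$ for all $g\in S_J$, and*

$$
\|\log p_*-\log p\|_\infty\lesssim d_J(\log p).
$$

*Proof.* (Cf. Stone (1990) and Demko (1977).) There is $\bar\theta$ with $\|\log p_{J,\bar\theta}-\log p\|_\infty\lesssim1/J$, and hence $\|\bar\theta\|_\infty\le M/2$. Because $p_*$ minimizes the divergence, $\|p_*-p\|\lesssim1/J$, so that $\|\theta_J(p)-\bar\theta\|\lesssim J^{-1/2}$. The maximizer is therefore interior, and the stationary equations give $P_*g=Pg$.

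These equations say that $\log p_*$ is the projection of $\log p$ onto $S_J$ in $L_2(v)$, where $v=(p-p_*)/(\log p-\log p_*)$ lies between $p$ and $p_*$. It suffices to show that for $v\asymp1$ such projections are uniformly bounded for the supremum norm.

The spectrum of $JG(v)$ lies in a fixed interval $[c,C]\subset(0,\infty)$, so

$$
(JG(v))^{-1}=C^{-1}\sum_{k\ge0}\big(\mathrm{Id}-JG(v)/C\big)^k.
$$

The $k$th term has at most $2kq+1$ nonzero entries per row, each bounded by $(1-c/C)^k$. Thus the inverse has bounded absolute row sums. Since $J\|\int fB_Jv\|_\infty\lesssim\|f\|_\infty$, the claim follows. ∎

**LEMMA 6.** *For regular priors there is a constant $C_0$, depending only on $q$, $M$ and $L$, such that $|W_J(\theta)-W_J(0)|\le C_0J$ on $\Theta_J$, and*

$$
|W_J[p]-W_J[\tilde p]|\le C_0J\|p-\tilde p\|_\infty+O(1).\tag{4}
$$

*Furthermore,*

$$
\log\det I_J(\theta_J(p))-\log\det I_J(0)=J\int_0^1\log p+O(1).\tag{5}
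$$

*The remainders are uniform over admissible densities in bounded subsets of $C^1$.*

*Proof.* If two log densities differ by at most $\eta$, then variances under them differ by at most a factor $e^\eta$. Together with regularity this gives

$$
|W_J(\theta)-W_J(\theta')|\lesssim J\|\log p_{J,\theta}-\log p_{J,\theta'}\|_\infty.
$$

The first two claims follow, using Lemma 5.

Taking the Schur complement of the direction $1/\sqrt J$ shows that $\det I_J(\theta)=J\det G(p_{J,\theta})$. By Lemma 5, replacing $p_*$ by $p$ changes $\log\det G$ by $O(1)$. With $f=\log p$,

$$
\frac d{dt}\log\det G(e^{tf})=\int fk_t,\qquad k_t=e^{tf}B_J^TG(e^{tf})^{-1}B_J.
$$

The integral $\int_0^xk_t$ is the trace of $G(e^{tf})^{-1}G(e^{tf}1_{[0,x]})$. This matrix has eigenvalues in $[0,1]$ and rank at most $Kx+q$, so $\int_0^xk_t\le Kx+q$. Likewise $\int_x^1k_t\le K(1-x)+q$. The two integrals add up to $J$, whence $|\int_0^xk_t-Jx|\le q$. Partial integration gives $|\int fk_t-J\int f|\le q\|f'\|_\infty$. Integrating over $t\in[0,1]$ proves (5). ∎

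**LEMMA 7.** *The Jeffreys prior and the prior (2) with $a=1/2$ are regular and of Jeffreys type. The priors (2) with $a\ne1/2$ and the product priors with Lipschitz $\sigma$ are regular and tilted.*

*Proof.* Regularity of (2) follows from Lemma 4, and that of product priors from the Cauchy–Schwarz inequality. The derivative of $\log\det G(p_{J,\theta})$ in a direction $h$ is

$$
\int (h^TB_J-P_{J,\theta}h^TB_J)\,p_{J,\theta}\,B_J^TG(p_{J,\theta})^{-1}B_J.
$$

The quadratic form in this integral is $O(J)$, so the derivative is $O(\sqrt J\|h\|)$. Hence the Jeffreys prior is regular, and its $W_J$ is constant.

For (2), Lemma 5 and (5) give $W_J[p]-W_J(0)=(a-\frac12)J\int\log p+O(1)$. Here $\int\log p<0$ unless $p$ is uniform, and $\theta_J(p)=0$ if it is.

For a product prior put $g=\log p-\int\log p$. The spline with coefficients $g(j/J)$ tends uniformly to $g$. Therefore $\max_j|\theta_J(p)_j-g(j/J)|\to0$ by Lemmas 4 and 5, and

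$$
\frac{W_J[p]-W_J(0)}J\to\int\big(\sigma(g)-\sigma(0)\big)+\frac12\log\int e^g.
$$

Take a small, smooth $g\neq0$ with integral zero and support in $(0,1)$, and replace it by $g(\cdot/t)$, for $0<t\le1$. The first term on the right is linear in $t$, and the second is strictly concave. So the limit is nonzero for some $t$. ∎

The next lemma describes the posterior within one model. We use two known results.

- If $\nu\propto e^{-V}$ on a convex body and $\nabla^2V\ge c\,\mathrm{Id}$, then $KL(\tilde\nu,\nu)\le(2c)^{-1}\int\|\nabla\log(d\tilde\nu/d\nu)\|^2d\tilde\nu$. Moreover, $\int e^{\psi-\nu\psi}d\nu\le e^{l^2/(2c)}$ for every $l$-Lipschitz $\psi$ (Bobkov and Ledoux (2000)).
- Let $H=H_n$ be a symmetric kernel with $\mathrm EH(X_1,y)=0$, and put $\tilde H(x,y)=\mathrm EH(X_1,x)H(X_1,y)$. If $\mathrm E\tilde H^2+n^{-1}\mathrm EH^4=o\big((\mathrm EH^2)^2\big)$, with the kernels evaluated at $(X_1,X_2)$, then $\sum_{i<j}H(X_i,X_j)$ is asymptotically normal with mean zero and variance $\frac12n^2\mathrm EH^2$ (Hall (1984)).

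The use of the first inequality for Laplace approximations is borrowed from Kasprzak, Giordano and Broderick (2022) and Katsevich (2023).

Let $p_*=p_{J,\theta_J(p_0)}$ and $N=J-1$. Let $\phi=(\phi_1,\ldots,\phi_N)^T$ be an orthonormal basis in $L_2(p_*)$ of $\{g\in S_J:P_*g=0\}$. We reparametrize the model as

$$
p_u=p_*e^{g_u-\Lambda(u)},\qquad g_u=u^T\phi/\sqrt n,\qquad\Lambda(u)=\log P_*e^{g_u},
$$

where $u$ ranges over an affine image $U$ of $\Theta_J$. Put $Z=\sqrt n\,\mathbb P_n\phi$.

**LEMMA 8.** *Let $p_0$ be admissible, possibly depending on $n$ but bounded in $C^1$. Let the priors be regular, $J\to\infty$ and $J^2/n\to0$.*

*(a) The total variation distance between the posterior of $u$ and the normal law $\Phi=\mathcal N(Z,\mathrm{Id})$ tends to zero in probability.*

*(b) The posterior concentrates within $L_2$-distance $O(\sqrt{J/n})$ of $p_*$, and gives vanishing mass to balls of radius $o(\sqrt{J/n})$.*

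*(c) The marginal likelihood $m=\int\prod_i(p_{J,\theta}/p_0)(X_i)\,\pi_J(\theta)\,d\theta$ satisfies, with $\xi_n\rightsquigarrow\mathcal N(0,1)$,*

$$
\log m=n\mathbb P_n\log\frac{p_*}{p_0}+W_J[p_0]+\frac N2\log\frac{2\pi e}n+\sqrt{J/2}\,\xi_n.
$$

*Proof.* By Lemmas 4 and 5 we have $\|\phi(x)\|^2\lesssim J$ and $P_0\phi=0$, and $\Sigma=P_0\phi\phi^T$ is within $O(1/J)$ of the identity in operator norm. The kernel $H(x,y)=\phi(x)^T\phi(y)$ satisfies

$$
|H|\lesssim J,\qquad\mathrm EH^2=\operatorname{tr}\Sigma^2\sim N,\qquad\mathrm E\tilde H^2=\operatorname{tr}\Sigma^4\sim N.
$$

The diagonal part of $\|Z\|^2=n^{-1}\sum_{i,j}H(X_i,X_j)$ is $N+O_P(1)$. Hall's theorem gives

$$
(\|Z\|^2-N)/\sqrt{2N}\rightsquigarrow\mathcal N(0,1).\tag{6}
$$

The set $U$ contains a ball around zero with radius of order $\sqrt{n/J}\gg\sqrt J$. Hence $\Phi(U)\to1$ in probability.

Let $u=Z+Y$, with $Y$ standard normal and independent of the data. The variable $Z^T\phi(x)=n^{-1/2}\sum_iH(X_i,x)$ has fourth moment $O(J^2+J^3/n)$. Therefore

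$$
\mathrm EP_*g_u^4\lesssim(J/n)^2.\tag{7}
$$

Set $R(u)=n\Lambda(u)-\|u\|^2/2$. The functions $g_u$ are uniformly bounded on $U$. There Taylor's formula and Bessel's inequality give

$$
|R(u)|\lesssim nP_*|g_u|^3,\qquad\|\nabla R(u)\|^2=n\big\|P_*\big[\phi\,(e^{g_u-\Lambda(u)}-1-g_u)\big]\big\|^2\lesssim nP_*g_u^4.
$$

The posterior for the uniform prior is $\nu\propto1_Ue^{-R}\Phi$. The Hessian of its negative log density is the covariance of $\phi$ under $p_u$, which is bounded below by a fixed multiple of the identity. By the logarithmic Sobolev inequality and (7), $KL(\Phi(\cdot\mid U),\nu)=O_P(J^2/n)$. Pinsker's inequality proves (a) for $\nu$.

For a general regular prior, $\psi(u)=\log\pi_J(\theta)-\log\pi_J(\theta_J(p_0))$ is Lipschitz in $u$ with constant $O(J/\sqrt n)=o(1)$. The exponential bound applied to $2\psi$, together with Jensen's inequality, gives $\int(e^{\psi-\nu\psi}-1)^2d\nu\to0$. This proves (a). Part (b) follows from (a), (6) and $\|p_u-p_{u'}\|\asymp\|u-u'\|/\sqrt n$.

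A change of variables gives

$$
m=\prod_i\frac{p_*}{p_0}(X_i)\;e^{W_J[p_0]}\Big(\frac{2\pi}n\Big)^{N/2}e^{\|Z\|^2/2}\,Q,\qquad Q=\int_Ue^{\psi-R}\,d\Phi.
$$

By (a), the density $1_Ue^{\psi-R}/Q$, evaluated at $u=Z+Y$, tends to one in probability. Consequently, by (7),

$$
\log Q=\psi(u)-R(u)+o_P(1)=O_P(J^{3/2}/\sqrt n)+o_P(1)=o_P(\sqrt J).
$$

Now (c) follows from (6). ∎

Let $1_x=1_{[0,x]}$, and let $1_{x,J}\in S_J$ be the sum of the B-splines supported in $[0,x]$. Their difference is bounded by one and vanishes outside an interval of length $q/K$.

**LEMMA 9.** *In Lemma 8 suppose that $p_0$ is fixed and $J/\log n\to\infty$, and let $F_*$ be the distribution function of $p_*$. Then the posterior law of $\sqrt n(F-\mathbb F_n)-\sqrt n(F_*-F_0)$ converges weakly, in probability, to that of $\mathbb B\circ F_0$.*

*Proof.* By Lemma 8(a) we may take $u=Z+Y$. Write $Z=\mathbb G_n\phi$ and $Y=\mathbb G\phi$, where $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$ and $\mathbb G$ is an independent $P_*$-Brownian bridge. Let $v(x)=P_*(1_x\phi)$, and let $r_x$ be the residual of the projection of $1_x$ onto $S_J$ in $L_2(p_*)$. Uniformly in $x$,

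$$
\sqrt n(F-F_*)(x)=u^Tv(x)+O(\|u\|^2/\sqrt n)=(\mathbb G_n+\mathbb G)(1_x-r_x)+o_P(1).
$$

Comparison with $1_{x,J}$ gives $\|r_x\|^2\lesssim1/J$, and the proof of Lemma 5 gives $\|r_x\|_\infty\lesssim1$. By Bernstein's inequality and the Gaussian tail bound, the maximum of $|(\mathbb G_n+\mathbb G)r_x|$ over the multiples $x$ of $1/n$ is

$$
O_P\big(\sqrt{\log n/J}+\log n/\sqrt n\big)=o_P(1).
$$

Between these points $u^Tv(x)$ varies by $O_P(J/n)$, and the processes $\mathbb G_n1_x$ and $\mathbb G1_x$ are asymptotically equicontinuous. Finally, $\mathbb G1_x$ has the law of $\mathbb B\circ F_*$, and $F_*\to F_0$ uniformly. ∎

The last two lemmas serve to construct the counterexamples. Fix $w\in C^\infty(\mathbb R)$ with support in $(0,1)$ and integral zero, such that $(-1)^i\int_{E_i}w\ge1$ for disjoint intervals $E_0<\cdots<E_q$ in $(0,1)$.

**LEMMA 10.** *Let $\bar p\in C^\infty$ be positive, $K\to\infty$ and $\delta K^q\to\infty$. Eventually the following holds on every cell $(k/K,(k+1)/K)$. If on this cell $\tilde p=\bar p+\delta w(K\cdot-k)$ and $\log p$ is a polynomial of degree less than $q$, then $|\int_E(p-\tilde p)|\ge\delta/(2K)$ for some subinterval $E$.*

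*Proof.* On the cell $\bar p=e^\tau+O(K^{-q})=e^\tau+o(\delta)$, for a Taylor polynomial $\tau$ of degree less than $q$. If the claim failed, the integrals of $p-e^\tau$ over the $q+1$ intervals $(k+E_i)/K$ would alternate strictly in sign. The polynomial $\log p-\tau$ would then change sign $q$ times, which is impossible. ∎

By a *ball* we now mean the set of all $C^1$ densities at supremum distance less than $\rho$ from a $C^\infty$ density, with $\rho\le1$ so small that they are all admissible.

**LEMMA 11.** *Assume (1). Let $V$ be a ball and $A_0\subset A$. For $n$ in an infinite set, let $h_n\in C^\infty$ have integral zero and tend to zero in $C^r$, where $r\ge1$. Suppose that for every $\bar p\in V\cap C^\infty$ the posterior probability of $A_0$ tends to zero under sampling from $\bar p+h_n$. Then it tends to zero along a subsequence under some fixed $p_0\in V\cap C^r$.*

*If moreover $A_0=\{\gamma\in A:\gamma\le\beta\}$ and $h_n=z_nKw(K\cdot)$, with $K=K_{n,\beta'}$ and $z_n\gtrsim n^{-1/2}$, then $p_0$ can be chosen such that the posterior misses $F_0$ by $z_n$.*

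*Proof.* Let $p^{(0)}$ be the centre of $V$ and $n_0=1$. Define $p^{(k)}=p^{(k-1)}+h_{n_k}$, with $n_k>n_{k-1}$ so large that

- $\|h_{n_k}\|_{C^r}\le\rho\,4^{-k}n_{k-1}^{-2}$;
- the expected posterior probability of $A_0$, given $n_k$ observations from $p^{(k)}$, is at most $1/k$.

The limit $p_0$ belongs to $V\cap C^r$, and $\|p_0-p^{(k)}\|_\infty\le n_k^{-2}$. Samples of size $n_k$ from these two densities are within $1/n_k$ in total variation. This proves the first claim.

For the second, apply Lemma 10 to the first cell, with $\delta=z_nK$. Here $\delta K^q\gtrsim n^{-1/2}K^{\beta'+1}\to\infty$, and no model $\alpha>\beta$ has a knot inside this cell. So we can also arrange that, at $n=n_k$, every distribution function in these models is at distance at least $z_n/4$ from that of $p^{(k)}$. For large $k$ its distance from $F_0$ then exceeds $z_n/5$. ∎

## 3. PROOFS OF MAIN RESULTS

We drop the index $n$ where possible. For the density from which we sample, $p_\alpha$ and $F_\alpha$ denote its projection onto model $\alpha$ and the corresponding distribution function, and $m_\alpha$ is the marginal likelihood of this model.

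We first derive two relations that are common to all lower bounds. Assume (1) and regular priors, fix $\beta<\alpha_m$ in the list, and let $K=K_{\beta'}$. For $\gamma\le\beta$ define the log odds $\Omega_\gamma$ and the margin $\mu_\gamma$ by

$$
\Omega_\gamma=\log\frac{\lambda_\gamma m_\gamma}{\sum_{\alpha>\beta}\lambda_\alpha m_\alpha},\qquad\mu_\gamma(p)=\max_{\alpha>\beta}s_\alpha(p)-s_\gamma(p),
$$

where

$$
s_\alpha(p)=\log\lambda_\alpha+W_{J_\alpha}[p]+\frac{J_\alpha-1}2\log\frac{2\pi e}n.
$$

By (4), for densities that are bounded in $C^1$,

$$
|\mu_\gamma(p)-\mu_\gamma(\tilde p)|\le2C_0J_\gamma\|p-\tilde p\|_\infty+O(1).\tag{8}
$$

Suppose that we sample from $\bar p+h_n$, where $\bar p\in C^\infty$ is admissible and $h_n\to0$ in $C^1$. Put $\Delta_\alpha=nKL(\bar p+h_n,p_\alpha)$. The log likelihood ratio in Lemma 8(c) is $-\Delta_\alpha+O_P(\sqrt{\Delta_\alpha})$, by Chebyshev's inequality. Hence

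$$
-2\Delta_\alpha-O_P(1)\le n\mathbb P_n\log\frac{p_\alpha}{\bar p+h_n}\le-\tfrac12\Delta_\alpha+O_P(1).\tag{9}
$$

By Lemma 4, $2\Delta_\alpha\le C_1n\|h_n\|^2+O(b_n)$, where $b_n=nJ_{\alpha_m}^{-2q}\lesssim K$ and $C_1$ depends only on $q$ and $M$. Lemma 8(c) now gives

$$
\Omega_\gamma\le-\mu_\gamma(\bar p+h_n)+C_1n\|h_n\|^2+O_P\big(\sqrt{J_\gamma}+b_n\big).\tag{10}
$$

For $h_n=0$ it gives, with $\xi_n\rightsquigarrow\mathcal N(0,1)$,

$$
\Omega_\gamma=-\mu_\gamma(\bar p)+\sqrt{J_\gamma/2}\,\xi_n+O_P(b_n).\tag{11}
$$

If the posterior improves on level $\beta$, then by Lemma 8(b) the models $\gamma\le\beta$ have vanishing posterior probability under $\bar p$. In that case the left side of (11) tends to $-\infty$ in probability.

*Proof of Theorem 1(i).* By (4) the densities $p$ and $p'$ in the definition of tilted priors may be taken in $C^\infty$. Applying (11) at $p'$ shows that $\mu_\gamma(p')\ge-o(J_\gamma)$ for all $\gamma\le\beta$. By Lemma 6,

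$$
\mu_\gamma(p)-\mu_\gamma(p')=W_{J_\gamma}[p']-W_{J_\gamma}[p]+O(K).
$$

Hence $\mu_\gamma(p)\ge2\eta J_\gamma$ eventually, for some $\eta>0$. By (8) there is a ball $V$ around $p$ such that $\mu_\gamma(\bar p+h_n)\ge\eta J_\gamma$ eventually, whenever $\bar p\in V$ and $h_n\to0$ in $C^1$.

Take $h_n=z_nKw(K\cdot)$ with $z_n=c\zeta_{n,\beta}$. Then

$$
n\|h_n\|^2\asymp c^2J_\beta,\qquad\|h_n\|_{C^\beta}\lesssim z_nK^{\beta+1}\lesssim n^{\frac1{4\beta+2}-\frac1{2\beta+3}}\to0.\tag{12}
$$

For a small $c$, not depending on $\bar p$, inequality (10) gives $\Omega_\gamma\to-\infty$ for all $\gamma\le\beta$ and $\bar p\in V\cap C^\infty$. Lemma 11 completes the proof. ∎

*Proof of Theorem 1(ii).* The volume of $\Theta_J$ lies between $D^{-J}$ and $d^{-J}$. Replacing the flat priors by uniform ones therefore changes $\Omega_\gamma$ by $O(J_\gamma)$.

The eigenvalues of $I_J$ are of order $1/J$. For uniform priors and fixed weights it follows that

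$$
s_\alpha(p)=-\tfrac12J_\alpha\log(n/J_\alpha)+O(J_\alpha).
$$

Thus $\mu_\gamma(p)\ge\frac14J_\gamma\log n$ eventually, for all $p$. Take $h_n$ as before, but with $z_n=c\sqrt{\log n}\,\zeta_{n,\beta}$. Then $n\|h_n\|^2\asymp c^2J_\beta\log n$, and still $h_n\to0$ in $C^\beta$, since the decay in (12) is polynomial. For small $c$ we conclude from (10) and Lemma 11. ∎

*Proof of Theorems 1(iii), 2 and 3(ii).* Fix an admissible $p_0\in C^\beta$. Condition (N) implies that, for $\gamma<\alpha$,

$$
|(P_0-P_\gamma)g|\lesssim\|g\|_\infty/n,\qquad g\in S_{J_\alpha}.\tag{13}
$$

For nested spaces the left side is zero, by Lemma 5. Otherwise it is at most $2d_{J_\gamma}(g)$. Since $g\in C^{q-2}$, Lemma 4 and Markov's inequality for polynomials bound this by a multiple of $(J_\alpha/J_\gamma)^{q-2}\|g\|_\infty$. Now (13) follows from $J_\alpha/J_\gamma\lesssim n^{-2/(4\alpha_m^2-1)}$.

For $\gamma<\alpha$ put $D_{\gamma\alpha}=nKL(p_\gamma,p_\alpha)$. By (13) and Chebyshev's inequality,

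$$
n\mathbb P_n\log(p_\gamma/p_\alpha)=D_{\gamma\alpha}+O_P\big(1+\sqrt{D_{\gamma\alpha}}\big).
$$

In all three theorems $t_\alpha+\sqrt{J_\gamma}=o(t_\gamma)$. In Theorems 2 and 3(ii) this is where $\gamma'\le2\gamma$ is used. The terms $W_J[p_0]-W_J(0)$ of the two models are together eventually at most $t_\gamma/4$ in absolute value. In Theorem 1(iii) this holds by Lemma 6 if $T\ge5C_0$, and in the other cases because the priors are of Jeffreys type. Hence, by Lemma 8(c) and (3), with probability tending to one,

$$
\Big|\log\frac{\lambda_\gamma m_\gamma}{\lambda_\alpha m_\alpha}-(D_{\gamma\alpha}-t_\gamma)\Big|\le\frac{D_{\gamma\alpha}+t_\gamma}3.\tag{14}
$$

If $\gamma<\beta$, then Lemma 5 and $q>\beta$ give $D_{\gamma\beta}=o(nJ_\beta^{-2\beta})=o(t_\gamma)$. By (14) model $\gamma$ has vanishing posterior probability. The same is true of every model $\alpha$ with $D_{\gamma\alpha}>3t_\gamma$ for some $\gamma<\alpha$. It therefore suffices to consider the $\alpha\ge\beta$ such that

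$$
\|p_\gamma-p_\alpha\|^2\lesssim t_\gamma/n\quad\text{for all }\gamma<\alpha.\tag{15}
$$

For these $\alpha$ we have $\|p_\alpha-p_0\|\lesssim\sqrt{t_\beta/n}+J_\beta^{-\beta}\lesssim\sqrt{J_\beta/n}$. Lemma 8(b) gives the stated density rates.

Next we bound $F_\alpha-F_0$. By Lemma 5,

$$
|(F_\beta-F_0)(x)|=|(P_\beta-P_0)(1_x-1_{x,J_\beta})|\lesssim J_\beta^{-\beta-1}.
$$

For $\beta\le\gamma<\alpha$, write $g=1_{x,J_{\gamma'}}$. Since $P_{\gamma'}g=P_0g$,

$$
(F_\gamma-F_{\gamma'})(x)=(P_\gamma-P_{\gamma'})(1_x-g)+(P_\gamma-P_0)g.
$$

By (15) and the triangle inequality, $\|p_\gamma-p_{\gamma'}\|\lesssim\sqrt{t_\gamma/n}$. We apply the Cauchy–Schwarz inequality to the first term and (13) to the second. Summing over $\gamma$ yields

$$
\sqrt n\,\|F_\alpha-F_0\|_\infty\lesssim n^{-1/(4\beta+2)}+\sum_{\beta\le\gamma<\alpha}\sqrt{t_\gamma/J_{\gamma'}}.
$$

The right side is $O(\sqrt n\,\zeta_{n,\beta})$ in Theorem 1(iii), and $O(\omega_n^{-1/2})$ in the other two cases. Lemma 9, applied to each of the finitely many models, gives the remaining assertions. ∎

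*Proof of Theorem 3(i).* Take $\beta=\gamma=1$, so that $K\asymp n^{1/5}$, $\sqrt{J_1}\asymp n^{1/6}$ and $b_n\to0$. Let $\bar\mu_n$ be the margin $\mu_1$ at the uniform density. Since the priors are of Jeffreys type, $\mu_1(p)=\bar\mu_n+O(n^{1/6})$ on bounded subsets of $C^1$.

We claim that $\liminf\bar\mu_n/K>0$. If not, then along a subsequence $\bar\mu_n\le\eta_n^3K$, for some $\eta_n\to0$ with $\eta_n\ge1/\log n$. Put

$$
\delta=\eta_nK^{-2},\qquad h_n=\delta\sum_{k=0}^{K-1}w(K\cdot-k).
$$

Then $h_n\to0$ in $C^2$. Sample from $\bar p+h_n$, for any admissible $\bar p\in C^\infty$. By Lemma 4, $\Delta_1\lesssim nJ_1^{-4}\to0$.

For each $\alpha\ge2$, at least half of the $K$ cells contain no knot of model $\alpha$ in their interior. Lemma 10 applies because $q\ge3$. With the Cauchy–Schwarz inequality it shows that each such cell contributes at least $\delta^2/(4K)$ to $\|p_\alpha-\bar p-h_n\|^2$. Thus $\Delta_\alpha\gtrsim n\delta^2\asymp\eta_n^2K$. By (9) and Lemma 8(c), for some $c>0$,

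$$
\Omega_1\ge-\eta_n^3K+c\eta_n^2K-O_P(n^{1/6})\to\infty.
$$

Lemma 11 with $A_0=\{2,\ldots,\alpha_m\}$ gives an admissible density in $C^2$ under which model 1 has posterior probability tending to one along a subsequence. By Lemma 8(b) this contradicts the assumed density rate. The claim follows.

Now take $h_n=cn^{-1/2}Kw(K\cdot)$. It tends to zero in $C^1$, and $n\|h_n\|^2\asymp c^2K$. For small $c$, the claim and (10) give $\Omega_1\to-\infty$. By Lemma 11 the posterior misses $F_0$ by $n^{-1/2}$ at some admissible $p_0$.

If the Bernstein–von Mises theorem held at $p_0$, the law of $\sqrt n(F-F_0)$, averaged over the data, would converge to that of $\sqrt2\,\mathbb B\circ F_0$. This limit charges every neighbourhood of zero, a contradiction. ∎

*Proof of Theorem 3(iii).* Since $\beta'\ge2\beta+1$, we have $b_n\lesssim K\lesssim n^{1/(4\beta+3)}$, which is smaller than $\sqrt{J_\beta}$ by a power of $n$. In (11) the left side tends to $-\infty$, and the limit law of $\xi_n$ has unbounded support. Consequently

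$$
\mu_\gamma(\bar p)/\sqrt{J_\gamma}\to\infty
$$

for every $\gamma\le\beta$ and every admissible $\bar p\in C^\infty$.

Take $h_n=n^{\kappa-1/2}Kw(K\cdot)$. For sufficiently small $\kappa>0$,

$$
\|h_n\|_{C^\beta}\lesssim n^{\kappa-\frac12+\frac{\beta+1}{4\beta+3}}\to0,\qquad J_\gamma\|h_n\|_\infty\lesssim n^{\kappa-\frac12+\frac13+\frac17}\to0,\qquad n\|h_n\|^2\asymp n^{2\kappa}K=o\big(\sqrt{J_\beta}\big).
$$

By (8) and (10), $\Omega_\gamma\to-\infty$ under $\bar p+h_n$ for all $\gamma\le\beta$. Lemma 11 completes the proof. ∎
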